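# Hardness of $r$-Robustness and $(r,s)$-Robustness for Circulant Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulant graphs are used in resilient consensus because their robustness can be known in advance: the digraph $C_n(1,\dots,k)$ is $\lceil k/2\rceil$-robust for every $n>k$. In this paper we show that this guarantee has no efficient exact extension to general offsets. Deciding whether a circulant digraph of degree $k$ is $\lceil k/2\rceil$-robust is coNP-complete when the adjacency matrix is given. For a large fixed $k$, with the order and offsets written in binary, the problem is coNEXP-complete and has no polynomial-time algorithm. For the same $k$, it is undecidable whether the guarantee holds throughout a family whose order and offsets are quadratic in a size parameter, whereas the linear case is decidable. With $r$ as part of the input, we also prove coNP-completeness of $r$- and $(r,r)$-robustness for undirected circulant graphs.

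## I. Introduction

Consensus algorithms such as W-MSR protect normal agents by having them discard the most extreme values they receive. Whether this succeeds depends on the communication graph, through the properties of $r$- and $(r,s)$-robustness [1]. A $(2F+1)$-robust network tolerates $F$ malicious agents in each neighborhood, and $(F+1,F+1)$-robustness is necessary and sufficient for tolerating $F$ malicious agents in total.

These properties are expensive to verify. In [2] it was proven that deciding $r$-robustness is coNP-complete for general graphs, and in [3] the problem was formulated as a mixed integer program. An alternative is to use graphs whose robustness follows from their description. Usevitch and Panagou [4] showed that the circulant digraph $C_n(1,\dots,k)$ is $\lceil k/2\rceil$-robust at every size, and proposed looking for further classes of this kind. The natural candidates are circulant digraphs with other offsets. Such a digraph is specified by only $k+1$ integers, and the result of [2] does not rule out a simple formula for its robustness.

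Some other problems are known to remain hard under translation symmetry. Clique and chromatic number are NP-hard for circulant graphs, by an embedding based on Sidon sets [5]. Tiling a square with a fixed tile set is NEXP-complete when the side length is written in binary [6]. In [7], undecidability for a single translational tile was obtained by merging many constraints into one over a finite extension of the group. We use ideas from all three works. Robustness presents a further obstacle: all nodes are subject to the same unweighted inequality, and every unintended way of splitting the network must be excluded. To our knowledge, no hardness result for the robustness of circulant graphs has been published.

We show that hardness appears exactly at the level $\lceil k/2\rceil$ guaranteed in [4]. Given the adjacency matrix of a circulant digraph, it is NP-hard to tell whether its robustness is at most $k/2-k^{1/30}$ or at least $k/2+k^{1/30}$. For a large fixed $k$, we prove unconditionally that $\lceil k/2\rceil$-robustness cannot be decided in time polynomial in $\log n$, and that no algorithm decides it for all members of a given quadratic family. At a lower threshold, we obtain hardness for offsets that do not depend on $n$, for $(r,r)$-robustness, and for undirected graphs. The main new tool is a modified Paley tournament, which excludes the unintended splits.

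Section II fixes notation and encodes computations as systems of threshold inequalities. Section III contains the main results. Section IV discusses their scope, and Section V concludes.

## II. Notation, Circulant Graphs, and Signed Systems

### A. Graph Theory Notation

For $A\subset\mathbb Z_n\setminus\{0\}$, the *circulant digraph* $C_n(A)$ has node set $\mathbb Z_n$, and node $j$ has in-neighbor set $K_j=j-A$. We call the elements of $A$ *offsets* and $k=|A|$ the *degree*. The graph is undirected if $A=-A$.

A product of cyclic groups of pairwise coprime orders is identified with a cyclic group, with $1$ corresponding to $(1,\dots,1)$. Convolutions and norms are unnormalized, so $(f*g)(t)=\sum_s f(s)g(t-s)$.

### B. $r$-Robustness and $(r,s)$-Robustness

**Definition 1.** For a node set $S$, let $\mathcal X_S^r=\{j\in S:|K_j\setminus S|\ge r\}$. A digraph is *$(r,s)$-robust* if all nonempty disjoint sets $S_1,S_2$ satisfy at least one of
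$$\mathcal X_{S_1}^r=S_1,\qquad \mathcal X_{S_2}^r=S_2,\qquad |\mathcal X_{S_1}^r|+|\mathcal X_{S_2}^r|\ge s.$$
It is *$r$-robust* if it is $(r,1)$-robust. The largest $r$ for which $\mathcal D$ is $r$-robust is denoted $r(\mathcal D)$.

The two sets need not cover the graph, but at or above half the degree they may be assumed to.

**Lemma 1.** Let $\mathcal D=C_n(A)$ have degree $k$. If $\rho\ge k/2$ and $r(\mathcal D)\le\rho$, then there is a nonconstant $x:\mathbb Z_n\to\{\pm1\}$ with $x\cdot(1_A*x)\ge k-2\rho$ at every node.

*Proof.* Take nonempty disjoint sets $S_1,S_2$ whose nodes have at most $\rho$ in-neighbors outside their own set, with $S_1$ maximal. A node of $S_2$ has at most $\rho$ in-neighbors in $S_1$. By maximality, a node outside $S_1\cup S_2$ has fewer than $k-\rho\le\rho$ in-neighbors in $S_1$. Set $x=1$ on $S_1$ and $x=-1$ elsewhere. ∎

### C. Local Rules and Signed Systems

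**Definition 2.** A *local rule* on $\mathbb Z_m$ consists of a nonempty set $R\subset\Sigma^d$ of patterns over a finite alphabet, and a *window* of distinct elements $e_1,\dots,e_d\in\mathbb Z_m$ that includes $0,1,2,3$. A *solution* is a map $\tau:\mathbb Z_m\to\Sigma$ with $(\tau(j+e_1),\dots,\tau(j+e_d))\in R$ for all $j$.

Our Turing machines are nondeterministic and have one tape, infinite to the right. An input $N$ is given as a mark on cell $N$, and accepting configurations repeat forever. The next lemma follows the tiling method of [6], with two long window vectors added.

**Lemma 2.** From a machine $\mathcal M$ one can compute in polynomial time a set $R\subset\Sigma^{51}$ with the following property. Let $N\ge4$, and let $P$ be odd and divisible by a power of $3$ exceeding $N$. On the cyclic group $\mathbb Z_{3P}\times\mathbb Z_{P-2}$, use the window
$$\{-3,\dots,3\}^2\cup\{(P,0),(-N,0)\}.$$
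If this rule has a solution, then $\mathcal M$ accepts $N$. If $\mathcal M$ accepts $N$ within $P-3$ steps, then the rule has a solution.

*Proof.* The letter in column $i$ and row $j$ consists of bits $V,H,E,D$, a counter $c\in\mathbb Z_3$, and a tableau symbol. The set $R$ enforces the following conditions, each of which is visible in the window.

1. $V$ is constant on columns and $H$ on rows. Columns with $V=1$ and rows with $H=1$ are called *marked*. Marked columns are at least $3$ apart.
2. $E(i,j+1)=E(i,j)+1+H(i,j)\pmod 2$.
3. $c(i+1,j)=c(i,j)+V(i,j)$ and $c(i+P,j)=c(i,j)+1$.
4. On a marked row $j$, $D=V$ and $D(i+3,j+1)=D(i,j)$. On an unmarked row $j$, $DV=0$ and $D(i+1,j+1)=D(i,j)$.
5. A marked row has a head in the start state at each marked column, has an input mark wherever $V(i-N,j)=1$, and is otherwise blank. Each head records a legal next move, and each unmarked row results from executing the moves in the preceding row. No head moves between a marked column and the column to its left. All heads in a row preceding a marked row are accepting.

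Consider a solution, and let $U$ be its set of marked columns. Since $P-2$ is odd, condition 2 forces a marked row. Condition 3 gives $U+P=U$, and shows that the number of marked columns among any $P$ consecutive columns is $1$ modulo $3$.

Let two consecutive marked rows be $h$ apart, where $h=P-2$ if there is only one. Conditions 1 and 4 give $U+h+2=U$, and $(U+t)\cap U=\emptyset$ for $1\le t\le h+1$. The marked columns are therefore equally spaced at distance $w=h+2$, where $w\mid P$ and $P/w\equiv1\pmod 3$. Thus $w$ is divisible by every power of $3$ dividing $P$, and so $w>N$. By condition 5, each rectangle cut out by the marked lines contains an accepting run on input $N$.

Conversely, mark row $0$ and columns $0,P,2P$. Conditions 1–4 can then be met, and an accepting run of at most $P-3$ steps fits in each of the three rectangles. ∎

We next replace a rule by a single translation-invariant inequality.

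**Definition 3.** Let $M\ge3$ be odd. A *signed system* of length $L\ge1$ is a list of terms $(g_l,\sigma_l)\in\mathbb Z_M\times\{\pm1\}$, with repetitions allowed. A *solution* is a map $\xi:\mathbb Z_M\to\{\pm1\}$ such that
$$\Phi_\xi(v):=\sum_{l=1}^L\sigma_l\,\xi(v)\,\xi(v-g_l)\ge0\qquad\text{for all }v.$$
The system is *symmetric* if negating all the $g_l$ permutes the list.

**Lemma 3.** Consider a local rule on $\mathbb Z_m$ with $m$ odd, and put $\ell=d^2|R|$. Let $q\ge300\ell^7$ be odd and coprime to $m$. There is a symmetric signed system on $\mathbb Z_m\times\mathbb Z_q$ that is solvable if and only if the rule is. Its terms have the form $((e_{i'}-e_i,t),\sigma)$. The list of data $(i,i',t,\sigma)$ depends only on $R$ and $q$, and is computable in time polynomial in $q$.

*Proof.* We first express the rule through differences. Identify the label set $R\times\{1,\dots,d^2\}$ with $\{1,\dots,\ell\}$, and write $\lambda_i$ for the $i$th letter of the pattern in a label $\lambda$. Define
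$$\beta(\lambda)=3(\lambda+4\ell^2\lambda^2+16\ell^4\lambda^3)<q/4,$$
and let $B\subset\mathbb Z_{2q}$ be the image of $\beta$. A sum of three elements of $B$ determines the first three power sums of their labels, and hence determines the summands. In particular, a nonzero element of $B-B$ has only one representation as a difference. For $i\ne i'$ put
$$D_{ii'}=\{\beta(\lambda)-\beta(\lambda'):\lambda\ne\lambda',\ \lambda_i=\lambda'_{i'}\}.$$
We claim that the rule is solvable exactly when some $f:\mathbb Z_m\to\mathbb Z_{2q}$ satisfies
$$f(j-e_i)-f(j-e_{i'})\in D_{ii'}\qquad\text{for all }j\text{ and all }i\ne i'.\tag{1}$$

Given a solution $\tau$, color $\mathbb Z_m$ greedily with $d^2$ colors so that $j-e_i$ and $j-e_{i'}$ always differ in color. Label each $j$ by its pattern and its color. Applying $\beta$ gives (1).

Conversely, assume (1). Fix $j$, and for $i>1$ write $f(j-e_i)-f(j-e_1)=b_i-c_i$ with $b_i\ne c_i$ in $B$. For distinct $i,i'>1$, condition (1) gives $b_i+c_{i'}+c=c_i+b_{i'}+b$ for some $b,c\in B$. Comparing summands yields $b_i=b_{i'}$ or $c_i=c_{i'}$. Pairs that agree pairwise in some coordinate all agree in the same coordinate. Hence the values $f(j-e_i)$ lie in one set of the form $h+B$ or $h-B$.

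Any three of these values determine $h$ and the sign. Indeed, the two differences from one of them share their negative term in the first case and their positive term in the second, and the shared term determines $h$. The windows for $j$ and $j+1$ have three points in common, so $h$ and the sign do not depend on $j$. Condition (1) is preserved by replacing $f(j)$ with $-f(-j)$, and by adding constants. We may thus assume $f(j)=\beta(\lambda(j))$. Now (1) says that $\tau(j):=\lambda(j-e_i)_i$ does not depend on $i$. This $\tau$ is a solution, which proves the claim.

We now turn (1) into an inequality. Consider maps $x:\mathbb Z_m\times\mathbb Z_{2q}\to\{\pm1\}$ with $x(j,t+q)=-x(j,t)$. Write $\nabla x(j,t)=2x(j,t)-x(j,t-1)-x(j,t+1)$, and define
$$Y(j,t)=\sum_{|s|<q/2}(q-2|s|)\,x(j,t-s),$$
$$Z(j,t)=\sum_{i\ne i'}\sum_{\delta\in D_{ii'}}\nabla x(j+e_i-e_{i'},\,t-\delta).$$
With $\kappa=1+2d(d-1)+4\sum_{i\ne i'}|D_{ii'}|$, we impose
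$$\kappa\,(xY-q)+xZ-2d(d-1)\ge0\qquad\text{at every }(j,t).\tag{2}$$

By the choice of $\kappa$, (2) forces $xY\ge q$. Antiperiodicity gives $\nabla Y=4x$. The sum of $\nabla Y$ over a maximal run $[t_1,t_2]$ of $+1$'s in $x(j,\cdot)$ telescopes to
$$Y(j,t_1)-Y(j,t_1-1)+Y(j,t_2)-Y(j,t_2+1)\ge4q,$$
so the run has length at least $q$. Therefore $x(j,t)=\psi(t-f(j))$ for some $f$, where $\psi=1$ on $\{0,\dots,q-1\}$ and $\psi=-1$ elsewhere.

For any $x$ of this form, $Y(j,f(j)+s)=q+2s(q-1-s)$ when $0\le s<q$. Thus (2) holds automatically except at $t=f(j)$, at $t=f(j)-1$, and at their shifts by $q$. At these points it reads $xZ\ge2d(d-1)$.

Fix $i\ne i'$, and put $D=D_{ii'}$ and $j'=j+e_i-e_{i'}$. The set $D$ consists of multiples of $3$ in $(-q/4,q/4)$. The pair $(i,i')$ therefore contributes to $Z(j,t)$ the value
$$\begin{cases}2&\text{if }t-f(j')\in D\cup(D+q-1),\\-2&\text{if }t-f(j')\in(D-1)\cup(D+q),\\0&\text{otherwise.}\end{cases}$$
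So (2) requires every pair to contribute $2$ at $t=f(j)$ and $-2$ at $t=f(j)-1$. This means that $f(j)-f(j')$ lies in both $D\cup(D+q-1)$ and $D\cup(D+q+1)$, whose intersection is $D$. Hence (2) is solvable exactly when (1) is.

Finally, substitute $x(j,t)=(-1)^t\xi(j,t\bmod q)$, write constants as multiples of $\xi^2$, and expand the integer coefficients into repeated terms. The resulting signed system is symmetric because $D_{i'i}=-D_{ii'}$. ∎

## III. Hardness of Robustness for Circulant Graphs

### A. A Rigid Circulant Tournament

A circulant digraph has no negative or repeated edges. To simulate them, we will represent each variable by many nodes that are forced to agree. The Paley tournament does not quite force this, because splitting it into the in- and out-neighbors of one node leaves almost every node balanced. We show that this is essentially the only exception, and that reversing a few offsets removes it.

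We use the following case of Weil's bound [8]. If $\chi$ is the Legendre symbol modulo an odd prime $p$, and $f$ is a monic polynomial of degree at most $4$ that is not a square, then $|\sum_t\chi(f(t))|\le3\sqrt p$.

**Lemma 4.** For every sufficiently large prime $p\equiv3\pmod4$, one can compute in time polynomial in $p$ an odd function $a:\mathbb Z_p\to\{0,\pm1\}$, vanishing only at $0$, with the following property. Every $x:\mathbb Z_p\to\{\pm1\}$ with $\|a*x\|_1\le p^{26/25}$ is constant outside a set of $O(p^{2/3})$ points.

*Proof.* Let $T=\lceil p^{1/10}\rceil$. Choose nonzero $t_1,\dots,t_T\in\mathbb Z_p$ such that
$$\Big|\frac1T\sum_{j=1}^T\chi(t_j)\chi(t_j-s)\Big|=O\Big(\sqrt{\tfrac{\log p}{T}}\Big)\qquad\text{for all }s\ne0.\tag{3}$$
Under independent uniform choices each summand has mean $-1/(p-1)$. Such a sequence thus exists by Hoeffding's inequality and a union bound, and the method of conditional probabilities [9] finds one in polynomial time.

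Let $b=-2\chi$ on $\{\pm t_1,\dots,\pm t_T\}$ and $b=0$ elsewhere, and set $a=\chi+b$. Given $x$ as in the statement, let $\mu$ be its mean and put $z=-(a*x)/p$, so that $\|z\|_1\le p^{1/25}$. We have $\chi*\chi=1-p\,1_{\{0\}}$ and $\chi*x=-pz-b*x$. Using the first identity once and the second twice gives
$$x=\mu+\chi*z-b*z-\tfrac1p\,b*b*x.\tag{4}$$

Put $w=\mu+\chi*z$ and $\zeta=p^{4/25-1/2}\le p^{-1/3}$. Since $\|b\|_1\le4T$, the mean of $|x-w|$ is $O(p^{-4/5})$. Also $\|w\|_\infty\le1+p^{1/25}$. It follows that $w^2$ and $w^4$ both have mean $1+O(\zeta)$.

Now expand these powers and apply Weil's bound. Up to $O(\zeta)$, their means equal the corresponding moments of $\mu+\sum_sz(s)\epsilon_s$, where the $\epsilon_s$ are independent uniform signs. Writing $m_j=\mu^j+\sum_sz(s)^j$, we obtain
$$m_2=1+O(\zeta),\qquad 3m_2^2-2m_4=1+O(\zeta).$$
Thus $m_4/m_2=1+O(\zeta)$, and so one of the numbers $\mu^2$, $z(s)^2$ equals $1+O(\zeta)$. If it is $\mu^2$, the lemma follows.

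Otherwise, after translating and possibly negating $x$, we have $\mu=o(1)$ and $z=1_{\{0\}}+z'$ with $\|z'\|_2=O(\sqrt\zeta)$. By Cauchy–Schwarz, $\|b*z'\|_\infty=O(\sqrt{T\zeta})=o(1)$. The last term of (4) is also uniformly $o(1)$. Therefore
$$x(t_j)=3\chi(t_j)+(\chi*z')(t_j)+o(1).$$
Multiply by $\chi(t_j)$ and average over $j$. By (3), the convolution contributes at most $|z'(0)|+O(p^{1/25}\sqrt{\log p/T})=o(1)$ in absolute value. We obtain $1\ge3-o(1)$, a contradiction. ∎

### B. $r$-Robustness of Circulant Digraphs

Our main theorem places the robustness on one side of $k/2$ or the other, according to whether a given signed system is solvable.

**Theorem 1.** There is a constant $p_0$ with the following property. Consider a signed system of length $L$ on $\mathbb Z_M$ and an integer $\gamma\ge1$, and put $\Delta=\gamma(6L+5)$. Let $p\equiv3\pmod4$ be a prime not dividing $M$, with $p\ge\max\{p_0,(56\Delta)^{25}\}$. Then one can construct, in time polynomial in $p$ and $\log M$, the offsets of a circulant digraph $\mathcal D$ of order $4Mp$ and degree $k=6p-2-3\Delta$ such that:

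1. if the system is solvable, then $r(\mathcal D)\le(k-\gamma)/2$;
2. otherwise, $r(\mathcal D)\ge(k+\gamma)/2$.

*Proof.* The nodes are the triples $(v,i,h)\in\mathbb Z_M\times\mathbb Z_4\times\mathbb Z_p$. Fixing $v$ gives a *layer*, and fixing $(v,i)$ gives a *row*. Let $a$ be as in Lemma 4. Define $u$ on $\mathbb Z_4$ by $u(0)=-1$ and $u=1$ elsewhere. Then $u$ is even and $u*u=4\cdot1_{\{0\}}$.

Form a list $(v_1,i_1),\dots,(v_\Delta,i_\Delta)$ in $\mathbb Z_M\times\mathbb Z_4$ from:

- for each term of the system, $2\gamma$ copies of $(g_l,0)$ if $\sigma_l=1$, or of $(g_l,1)$ if $\sigma_l=-1$;
- $\gamma$ copies of $(0,0)$;
- $\gamma(2L+2)$ copies each of $(0,1)$ and $(0,2)$.

Choose distinct $h_1,\dots,h_\Delta\in\mathbb Z_p$ with $u(i_j)a(h_j)=-1$. The offset set $A$ is the union of
$$\begin{aligned}A_1&=\{(0,i,h):u(i)a(h)=1\},\\A_2&=\{(1,i,h):h\notin\{h_1,\dots,h_\Delta\}\},\\A_3&=\{(v_j,i_j,h_j):1\le j\le\Delta\}.\end{aligned}$$
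These sets are disjoint, omit $0$, and have total size $2(p-1)+4(p-\Delta)+\Delta=k$.

Suppose that $\xi$ is a solution, and split the nodes by the sign of $x(v,i,h)=(-1)^i\xi(v)$. The sets $A_1$ and $A_2$ each have equally many elements for every $i$, so they contribute nothing to $1_A*x$. Hence $x\cdot(1_A*x)=\gamma(2\Phi_\xi+1)\ge\gamma$. Each node thus has at most $(k-\gamma)/2$ in-neighbors of the opposite sign, which proves the first assertion.

Now suppose that $r(\mathcal D)<(k+\gamma)/2$. We will construct a solution. Lemma 1 with $\rho=(k+\gamma-1)/2$ gives a nonconstant $x$ such that $y=1_A*x$ satisfies
$$xy\ge1-\gamma\qquad\text{at every node.}\tag{5}$$
Let $X_v$ be the sum of $x$ over layer $v$, and put $c_v=X_{v-1}+X_v/2$. Let $\eta$ be the convolution of $x$ with $u(i)a(h)$ within each layer. Then
$$y=c_v+\eta/2+E,\tag{6}$$
where, writing $\bar x(v,h)=\sum_ix(v,i,h)$,
$$E(v,i,h)=-\tfrac12\bar x(v,h)-\sum_{j=1}^\Delta\bar x(v-1,h-h_j)+\sum_{j=1}^\Delta x(v-v_j,i-i_j,h-h_j).$$
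The term $E$ is a combination of translates of $x$ whose coefficients have absolute sum at most $2+5\Delta\le6\Delta$. Consequently,
$$x\,(c_v+\eta/2)\ge-7\Delta.\tag{7}$$

We first show that every layer is nearly balanced. The kernel $u(i)a(h)$ is odd, so it annihilates constants and its quadratic form vanishes. It follows that $\eta$ sums to zero over the positive nodes of a layer, and also over its negative nodes. Averaging (7) over these sets shows that $c_v\ge-7\Delta$ if layer $v$ has a positive node, and that $c_v\le7\Delta$ if it has a negative node.

If layer $v-1$ were entirely positive, then $c_v\ge2p>7\Delta$, so layer $v$ would be entirely positive too. Then $x$ would be constant. The same holds with the signs reversed, so every layer contains both signs. Therefore $|c_v|\le7\Delta$ for all $v$. Since $X_{v-1}=c_v-X_v/2$, we also have $\max_v|X_v|\le14\Delta$.

We next show that every row is nearly constant. By (7), $x\eta\ge-28\Delta$. Since $x\eta$ has mean zero on each layer, the mean of $|\eta|$ there is at most $56\Delta$. The identity for $u*u$ gives
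$$a*x(v,i,\cdot)=\tfrac14\sum_{i'}u(i')\,\eta(v,i-i',\cdot),$$
and so $\|a*x(v,i,\cdot)\|_1\le56\Delta p\le p^{26/25}$. By Lemma 4, row $(v,i)$ equals a constant $\mu(v,i)\in\{\pm1\}$ outside $O(p^{2/3})$ nodes. The bound on $X_v$ then forces $\sum_i\mu(v,i)=0$.

Finally, average (5) over layer $v$, using (6). The term $c_v$ contributes $O(\Delta^2/p)=o(1)$, and $\eta$ contributes zero. Replacing $x$ by $\mu$ throughout $xE$ changes the average by $O(\Delta p^{-1/3})=o(1)$, and makes all terms involving $\bar x$ vanish. For large $p_0$ we obtain
$$\frac14\sum_i\mu(v,i)\sum_{j=1}^\Delta\mu(v-v_j,i-i_j)>-\gamma.\tag{8}$$

Suppose $\mu(v,\cdot)$ were a rotation of $(1,1,-1,-1)$. The copies of $(0,1)$ and $(0,2)$ in the third part of the list would contribute $-\gamma(2L+2)$ to (8), and the other entries at most $\gamma(2L+1)$. This is impossible. Hence $\mu(v,i)=(-1)^i\xi(v)$ for some $\xi$. Now (8) reads $\gamma(2\Phi_\xi(v)+1)>-\gamma$. As $\Phi_\xi(v)$ is an integer, $\xi$ is a solution. ∎

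**Corollary 1.** For circulant digraphs given by their adjacency matrices, deciding $\lceil k/2\rceil$-robustness is coNP-complete, where $k$ is the degree. It is NP-hard to distinguish $r(\mathcal D)\le k/2-k^{1/30}$ from $r(\mathcal D)\ge k/2+k^{1/30}$.

*Proof.* A violating pair of sets certifies non-robustness. For hardness, take a Boolean formula, and build a machine that writes it on the tape, guesses an assignment, and checks it in polynomial time. Apply Lemma 2 with $N=4$ and a polynomially large power $P$ of $3$. Apply Lemma 3 with a polynomially large prime $q>m$. The result is a symmetric signed system, with $M$ and $L$ polynomially bounded, that is solvable exactly when the formula is satisfiable.

Choose a polynomially large prime $p\equiv3\pmod4$ exceeding $M$ and a large constant multiple of $L^{150}$. Put $\gamma=\lceil2(6p)^{1/30}\rceil$. Since $1/25-1/30=1/150$, Theorem 1 applies, and $\gamma/2\ge k^{1/30}$. ∎

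In Theorem 1 the degree does not depend on $M$. This allows us to keep it constant.

**Corollary 2.** There is a constant $k_0$ for which deciding whether $C_n(a_1,\dots,a_{k_0})$ is $\lceil k_0/2\rceil$-robust is coNEXP-complete when the integers are written in binary. For some $c>0$, no deterministic algorithm solves this problem in time $O(n^c)$. None solves it in time polynomial in $n$ unless $\mathrm{EXP}=\mathrm{NEXP}$.

*Proof.* A violating pair can be guessed and checked in time polynomial in $n$, which gives membership.

Fix a universal machine $\mathcal U$ that reads the binary expansion of $N\ge4$ as a nondeterministic machine followed by an input word $\omega$, and simulates it. For a fixed simulated machine, $N=O(2^{|\omega|})$, and a run of length $T$ is simulated in $(N+T)^{O(1)}$ steps. Lemma 2 gives a fixed set $R$. Fix a prime $q$ large enough for Lemma 3, which fixes $L$. Take $\gamma=1$, and fix a prime $p>q$ with $p\equiv3\pmod4$ that is large enough for Theorem 1. This determines $k_0$.

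Consider a language with nondeterministic time bound $T=2^{|\omega|^{O(1)}}$. Let $P$ be the least power of $3$ that is congruent to $1$ modulo $pq$, exceeds $N$, and exceeds the simulation time bound by at least $3$. Then $3P$, $P-2$, $q$, $4$ and $p$ are pairwise coprime. Lemmas 2 and 3 and Theorem 1 produce, in time polynomial in $|\omega|$, a digraph of degree $k_0$ and order $n=(N+T)^{O(1)}$. It fails to be $\lceil k_0/2\rceil$-robust exactly when $\omega$ is accepted. This proves completeness and the last assertion.

By the time hierarchy theorem [10], some language is decidable in deterministic time $2^{O(|\omega|)}$ but not in time $O(2^{|\omega|})$. For this language the reduction has $n\le2^{C|\omega|}$ for a constant $C$. This excludes time $O(n^c)$ for sufficiently small $c$. ∎

### C. Scalable Families

The result of [4] certifies infinitely many graphs at once. We now ask when such certification can be done by an algorithm.

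**Definition 4.** A *polynomial family* consists of the digraphs $C_{n(t)}(a_1(t),\dots,a_k(t))$ for $t=0,1,2,\dots$, where $n$ and the $a_i$ are integer polynomials, $n(t)>k$, and the $a_i(t)$ are distinct and nonzero modulo $n(t)$. The family is *linear* or *quadratic* if all the polynomials have degree at most one or at most two, respectively.

The digraphs $C_n(1,\dots,k)$ with $n>k$ form a linear family.

**Theorem 2.** It is decidable whether all members of a given linear family are $r$-robust for a given $r$. It is undecidable whether all members of a given quadratic family with $k_0$ offsets are $\lceil k_0/2\rceil$-robust.

*Proof.* Let $n(t)=\alpha t+\beta$. If $\alpha=0$, there are only finitely many graphs to check. Otherwise, arrange the nodes $ut+j$, with $0\le u<\alpha$ and $0\le j<t$, in $t$ columns indexed by $j$. This leaves $\beta$ extra nodes.

Since $\alpha t\equiv-\beta\pmod{n(t)}$, the $i$th in-neighbor of $ut+j$ is $u't+j+\delta$, where $0\le u'<\alpha$ and where $u'$ and $\delta$ depend only on $u$ and $i$. Away from the two ends, edges therefore join nearby columns in a fixed pattern. The remaining edges involve only the extra nodes and boundedly many columns at each end, in a pattern independent of $t$ once $t$ exceeds a computable bound. A finite automaton can thus read an assignment to $S_1$, $S_2$ or neither, column by column, and accept exactly when it violates $r$-robustness. Emptiness of this automaton is decidable, and the small values of $t$ are checked directly.

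For the second assertion, keep $\mathcal U$, $q$ and $p$ from Corollary 2. Given $N\ge4$, choose a power $P_0>N$ of $3$ with $P_0\equiv1\pmod{pq}$, and set $P=P_0(1+2pqt)$. For each $t\ge0$, the construction gives a digraph of degree $k_0$ on
$$\mathbb Z_{3P}\times\mathbb Z_{P-2}\times\mathbb Z_q\times\mathbb Z_4\times\mathbb Z_p.$$
The orders $n_1,\dots,n_5$ of the factors are pairwise coprime, and their product $n$ is quadratic in $t$. The first coordinate of each offset is a polynomial of degree at most one in $t$, and the other coordinates are constant. The isomorphism $(x_1,\dots,x_5)\mapsto\sum_ix_i\,n/n_i$ onto $\mathbb Z_n$ therefore yields a quadratic family. By Lemmas 2 and 3 and Theorem 1, some member fails to be $\lceil k_0/2\rceil$-robust exactly when $\mathcal U$ accepts $N$. The latter question is undecidable. ∎

### D. $(r,s)$-Robustness and Undirected Circulant Graphs

When $r$ is small compared with $k$, an arithmetic progression of offsets can replace the tournament, and the offsets can be independent of $n$. The argument compares overlapping neighborhoods, as in [4].

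Given $r\ge1$ and a list $b_1,\dots,b_J\in\mathbb Z_Q$, call a nonempty set $T\subset\mathbb Z_Q$ *closed* if each $c\in T$ has $c-b_l\notin T$ for fewer than $r$ indices $l$.

**Lemma 5.** Put $H=(J+5)r$. Let the finite set $A\subset\mathbb Z\setminus\{0\}$ consist of distinct representatives $\tilde b_l$ of the $b_l$, together with further multiples of $Q$ that include $Q,2Q,\dots,HQ$. Suppose the elements of $A\cup\{0\}$ are distinct modulo $n$. If two disjoint closed sets exist and $Q\mid n$, then $C_n(A)$ is not $r$-robust. If no two such sets exist, then $C_n(A)$ is $(r,r)$-robust.

*Proof.* The first assertion follows by taking the preimages of the closed sets in $\mathbb Z_n$.

Suppose that $S_1,S_2$ violate $(r,r)$-robustness, and let $X=\mathcal X^r_{S_1}\cup\mathcal X^r_{S_2}$. Then $|X|<r$, the sets $S_i'=S_i\setminus X$ are nonempty, and each node of $S_i'$ has fewer than $2r$ in-neighbors outside $S_i'$. Regard these sets as $n$-periodic subsets of $\mathbb Z$, and let $T_i$ be the image of $S_i'$ in $\mathbb Z_Q$.

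Let $W_i(j)$ count the members of $S_i'$ among $j-Q,\dots,j-HQ$. If $W_i(j)\le H-2r$, then $j\notin S_i'$, and so $W_i(j+Q)\le W_i(j)$. By induction and periodicity, the residue class of $j$ then misses $S_i'$. Hence $W_i>H-2r>H/2$ on every class in $T_i$, so $T_1$ and $T_2$ are disjoint.

Each class $c\in T_i$ also contains more than $Jr$ members of $S_i'$ that are distinct modulo $n$. One of them, say $j$, has $j-\tilde b_l\notin X$ for all $l$. Fewer than $r$ of these in-neighbors lie outside $S_i$, and the others lie in $S_i'$. Thus $T_i$ is closed. ∎

**Theorem 3.** The following statements hold both for $r$-robustness and for $(r,r)$-robustness.

1. Given $r$ and a finite set $A=-A$ of nonzero integers in unary, it is coNP-hard to decide whether $C_n(A)$ has the property for every $n>2\max A$. Given $r$ and the adjacency matrix of one undirected circulant graph, deciding the property is coNP-complete.
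2. There are constants $k$ and $r$ such that, given a set $A$ of $k$ positive integers in binary, it is coNEXP-hard to decide whether $C_n(A)$ has the property for every $n>\max A$.

*Proof.* Given a signed system, take $\mathbb Z_Q=\mathbb Z_M\times\mathbb Z_2$, and represent each term by $(g_l,i_l)$ with $(-1)^{i_l}=\sigma_l$. A *transversal* is a set containing exactly one point of each pair $\{(v,0),(v,1)\}$. It corresponds to the map $\xi$ with $\xi(v)=(-1)^i$ at its points $(v,i)$, and its complement corresponds to $-\xi$. From its point over $v$, exactly $(L-\Phi_\xi(v))/2$ of the $L$ elements $(g_l,i_l)$ lead outside it.

For the first statement, use the symmetric systems from Corollary 1. List every $(g_l,i_l)$ and its negative, together with $2L$ copies of each $(g,i)$ with $g\ne0$. Put $r=2L(M-1)+L+1$. From the point of a transversal over $v$, exactly $r-1-\Phi_\xi(v)$ entries lead outside. A transversal and its complement are therefore closed exactly when $\xi$ is a solution.

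Conversely, the smaller of two disjoint closed sets has $|T|\le M$. From $(v,i)\in T$, at least $2L(2M-|T|-1)$ entries lead outside $T$, and at least $2L(2M-|T|)$ do so if $(v,i+1)\in T$. Since $r\le2LM$, the set $T$ must be a transversal. Now apply Lemma 5, choosing all offsets in opposite pairs and of polynomial size. For a single graph, take $n$ to be the least multiple of $Q$ above $2\max A$.

For the second statement, use the systems of fixed length from Corollary 2. List every $(g_l,i_l)$, together with $L$ copies each of $(1,0)$ and $(1,1)$, and put $r=L+\lfloor L/2\rfloor+1$. Again a transversal is closed exactly when $\xi$ is a solution. Since $r\le2L$, a closed set that meets the pair over $v$ also meets the pair over $v-1$. Two disjoint closed sets are therefore transversals. Lemma 5 now gives positive offsets whose number $k=J+H$ is constant. ∎

## IV. Discussion

The level $\lceil k/2\rceil$ is the exact robustness of $C_n(1,\dots,k)$ for even $n$, since the even and odd nodes give a matching upper bound. Corollaries 1 and 2 therefore concern a basic design question: whether another choice of $k$ offsets is at least as good as the consecutive one. In particular, no formula that can be evaluated in time polynomial in $\log n$ answers this question for all circulant digraphs of degree $k_0$.

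Theorem 2 limits what can be learned by testing small networks. If the first non-robust member of a quadratic family always appeared below a computable function of the coefficients, exhaustive checking would decide the problem. Hence no such function exists.

Theorem 3 applies directly to the W-MSR algorithm. By the characterization in [1], deciding whether W-MSR with parameter $F$ tolerates $F$ malicious agents in total is coNP-complete even on undirected circulant networks.

The constant $k_0$ is very large, and we have not optimized or simulated the construction. The orders in Theorem 1 are composite, and the thresholds in Theorem 3 lie well below $k/2$.

## V. Conclusion and Future Work

This paper showed that circulant symmetry alone does not make robustness easy to determine. The guarantee of [4] is coNP-complete to test for general circulant digraphs and coNEXP-complete to test at a large fixed degree with binary input. For quadratic families of that degree it is undecidable. Open questions include the smallest degree at which hardness occurs, the case of prime order, and the complexity of deciding whether a fixed set of integer offsets gives $\lceil k/2\rceil$-robustness at every size.
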